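# A Direct Proof for Read/Write Fence-Free Work-Stealing with Weak Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *work-stealing*, an owner inserts tasks with Put and extracts them with Take, while thieves extract them with Steal. The *weak multiplicity* relaxation lets several processes extract the same task, each at most once. Castañeda and Piña showed that their algorithm WS-WMULT is a linearizable solution of this relaxation that uses only reads and writes, is fence-free and wait-free with constant step complexity, and is exact in sequential executions. Their proof passes through three auxiliary objects, a second work-stealing algorithm and set-linearizability.

This paper proves the same theorem with none of these. The algorithm and the model are unchanged: registers are atomic, the task array is infinite, and independent steps can be reordered within an operation. The proof shows that the array index used by an extraction lies between the position of its own process and that of the most advanced process. This one observation gives linearizability and excludes the use of uninitialized entries. Its equality case gives sequential exactness.

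## 1 Introduction

**Context.** Work-stealing balances load by letting idle processes extract tasks from the queues of busy ones. If each task must be extracted exactly once, then Read-Modify-Write instructions or Read-After-Write patterns are unavoidable [2], and the latter require memory fences. Castañeda and Piña [3] showed that a relaxation, *weak multiplicity*, allows every operation to do without both. Their main result [3, Theorem 4.5] is the correctness of a constant-time Read/Write algorithm for it, called WS-WMULT.

Their proof combines three other theorems by composability of linearizability:

1. A different algorithm, built on a MaxRegister, is set-linearizable for a different relaxation, *multiplicity* [3, Theorem 3.2]. This supplies sequential exactness, and its proof supplies the argument that thieves read only initialized memory.
2. WS-WMULT is linearizable if its head is an atomic RangeMaxRegister, a new nondeterministic object [3, Theorem 4.3].
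3. RangeMaxRegister has a linearizable Read/Write implementation that acts as a MaxRegister in sequential executions [3, Theorem 4.4].

**Contributions.** We replace these three theorems and their composition with one short argument (Theorem 3.2 below). It holds in the model of [3], which has atomic registers, an infinite array, and reordering of independent steps within an operation. It uses no earlier result and no auxiliary object.

The simplification is that we never recover the abstract state from the memory, or say which object the shared head implements. The specification gives each process $p_i$ a position $c_i$ in the sequence of the $m$ tasks inserted so far. We only check that the index $h$ used by an extraction of $p_i$ satisfies

$$c_i\;\le\;h\;\le\;\max_j c_j .$$

The left inequality holds because a process remembers its own progress. The right one holds because a new index is created only by a process that has just moved its position there. Together they are all that the specification asks of $h$. Since positions are at most $m+1$, the right inequality also keeps $h$ within the initialized part of the array. In a sequential execution it is an equality, which is FIFO behavior.

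The proof covers at the same time the optimized algorithm used in the experiments of [3]. It also corrects the linearization point given there for Steal (Remark 3.1). We do not reprove the three intermediate theorems, which have their own interest.

**Related Work.** Michael, Vechev and Saraswat [8] introduced idempotent work-stealing, which permits repeated extractions in exchange for cheaper owner operations. Morrison and Afek [9] instead avoid fences by assuming bounded store buffers. Multiplicity is due to Castañeda, Rajsbaum and Raynal [5].

The closest work is [3], from which we take the specification, the algorithm and the statement. We also keep three of its proof ideas: viewing each process's queue as a suffix of the array, the linearization points of Put and Take, and the induction showing that the shared register is up to date in sequential executions. Running a specification alongside an algorithm is the standard technique of history variables and forward simulation [1, 7].

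The work [3] also has a conference version [4]; see also Piña's thesis [10]. Our numbering and comparisons refer to the arXiv text, and we have not checked the proofs in later accounts. We know of no proof of the theorem by another route.

**Organization.** Section 2 fixes the model. Section 3 contains the specification, the algorithm and the proof. Section 4 discusses what the proof needs from the memory.

## 2 Preliminaries

**Model of Computation.** There are $n\ge2$ asynchronous processes $p_0,\dots,p_{n-1}$, any of which may crash. A *step* is an atomic Read or Write of a shared register. An *execution* is a sequence of steps, invocations and responses. Each process runs one operation at a time, and the steps of an operation lie between its invocation and its response. An operation without a response is *pending*. An execution is *sequential* if no operation is invoked while another is running.

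An algorithm is *wait-free with constant step complexity* if each operation returns within a fixed number of its own steps. It is *fence-free* if it is correct for every order of the steps of an operation that respects their dependences. Precisely, a step follows the reads that determine its address or the value it writes, and a conditional write follows the reads that determine its condition. Local variables have their usual program-order meaning. *Throughout, executions may use any such order.* As in [3], braces in the code highlight instructions that can be exchanged.

**Correctness Conditions.** A finite execution is *linearizable* [6] if its complete operations, with their responses, and some of its pending operations can be arranged into a run of the specification. In this run, an operation that returned before another was invoked must come first. An algorithm is linearizable if all its finite executions are. The order requirement holds automatically if we sort the operations by *points*, one chosen step of each.

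## 3 Work-Stealing with Weak Multiplicity

The owner $p_0$ invokes Put and Take, and the other processes invoke Steal. We call Take and Steal *extractions*. Tasks are positive integers. In *exact* work-stealing, Put and the extractions are the enqueue and dequeue of one FIFO queue. Under weak multiplicity each process has its own copy of the queue, in which it may skip tasks that others have already extracted.

**Definition 3.1 (Work-Stealing with Weak Multiplicity [3]).** A state consists of strings of tasks $t_0,\dots,t_{n-1}$, initially empty. Of any two of them, one is a suffix of the other.

1. Put($x$) appends $x$ to every string and returns true.
2. An extraction by $p_i$ first deletes any prefix of $t_i$, possibly empty, that leaves $t_i$ at least as long as the shortest string of the state. It then removes and returns the first task of $t_i$, or returns empty if there is none.

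Item 2 merges items 2–5 of [3, Definition 4.1]. In the notation used there, returning $x_k$ corresponds to first deleting $x_1\cdots x_{k-1}$. This includes the empty response that [3] allows whenever the shortest string is empty.

We express the definition with indices. Let $a_1,\dots,a_m$ be all the tasks inserted so far, and write $t_i=a_{c_i}\cdots a_m$. We call $c_i\in\{1,\dots,m+1\}$ the *position* of $p_i$. With $M=\max_j c_j$, the shortest string is $a_M\cdots a_m$, and item 2 reads:

> $(\ast)$ Choose $h$ with $c_i\le h\le M$. If $h\le m$, return $a_h$ and set $c_i$ to $h+1$. Otherwise, return empty and set $c_i$ to $h$.

Positions start at 1 and never decrease, and always $M\le m+1$. If every extraction chooses $h=M$, then it dequeues from $a_M\cdots a_m$, and the run is a run of exact work-stealing.

An algorithm is *sequentially-exact* if all its sequential executions are runs of exact work-stealing. This excludes the trivial solution in which nobody ever skips a task.

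### 3.1 The Algorithm and Its Correctness

Figure 1 is WS-WMULT with the register implementation of [3, Figure 6] written out. Lines 4 and 8 are its RMaxRead, and Advance($h$) is its RMaxWrite($h+1$). Deleting Line 13 makes the condition in Line 14 always true, and gives the optimized algorithm of [3, Figure 7].

```
Shared variables:
     R: register, initially 1
     Tasks[1, 2, ...]: registers; the first two initially ⊥, the rest arbitrary
Persistent local variables:
     r ← 1 (one per process),  tail ← 0 (owner only)

Operation Put(x):
(1)  tail ← tail + 1
(2)  { Tasks[tail].Write(x), Tasks[tail+2].Write(⊥) }
(3)  return true

Operation Take():
(4)  h ← r ← max(r, R.Read())
(5)  if h > tail then return empty
(6)  { x ← Tasks[h].Read(), Advance(h) }
(7)  return x

Operation Steal():
(8)  h ← r ← max(r, R.Read())
(9)  x ← Tasks[h].Read()
(10) if x = ⊥ then return empty
(11) Advance(h)
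(12) return x

Procedure Advance(h):
(13) r ← max(r, R.Read())
(14) if r ≤ h then { r ← h+1, R.Write(h+1) }
```

*Figure 1. The algorithm WS-WMULT of Castañeda and Piña.*

We call $h$ the *index* of an extraction. The extraction *fails* if it returns in Line 5 or 10, and *succeeds* otherwise. A slow process can overwrite $R$ with a smaller value, so $R$ need not be monotone.

**Theorem 3.2 ([3, Theorem 4.5]).** *In the model of Section 2, WS-WMULT, with or without Line 13, is a linearizable and sequentially-exact algorithm for work-stealing with weak multiplicity. It uses only Read and Write, is fence-free, and is wait-free with constant step complexity in all operations.*

*Proof.* Each operation takes at most four steps, all reads or writes. We prove linearizability and sequential exactness for every order of steps allowed in Section 2, which also gives fence-freedom.

Fix a finite execution $E$. We may let its pending operations finish, since a linearization of the extended execution is also one of $E$. Choose the following points:

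- for Put($x$), its write of $x$ in Line 2;
- for Take, its read in Line 4;
- for Steal, its read in Line 9.

The point of an extraction is the read that decides whether it succeeds. So any value it stores in Line 14 reaches other operations only after its point.

Run the specification in the order of the points, letting each extraction choose its own index in $(\ast)$. We show, by induction along this order, that each extraction has these properties, where $p_i$ is its process and $c_i,M,m$ are taken just before its point:

$$\text{(a) } c_i\le h;\qquad \text{(b) } h\le M;\qquad \text{(c) it succeeds iff } h\le m,\text{ and then it returns } a_h .$$

They say that the run is legal and has the responses of $E$, so they prove linearizability.

(a) When the extraction starts, $c_i\le r$ at $p_i$. Indeed, both are initially 1. If $p_i$ has a previous extraction, let $g$ be the index of the last one. Either it failed, leaving $c_i=g=r$, or it ran Line 14, leaving $c_i=g+1\le r$. Now Line 4 or 8 chooses $h\ge r$.

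(b) Outside Line 14, values are only copied among $R$ and the variables $r$ and $h$, since a maximum is one of its arguments. Hence either $h=1\le M$, or $h$ originates as the value $g+1$ stored in Line 14 by a successful extraction of index $g$. That extraction has an earlier point, at which it set its position to $g+1=h$. Positions never decrease, so $h\le M$.

(c) Entry $k$ of $Tasks$ receives $\bot$ from the $(k-2)$-th Put, or initially if $k\le2$. It then receives $a_k$ from the $k$-th Put, and is not written otherwise. At our point, exactly $m$ Puts have written their tasks, and all Puts before the $m$-th have returned. Therefore

$$Tasks[1,\dots,m+1]=(a_1,\dots,a_m,\bot),$$

and the first $m$ entries never change again. By (b), $h\le m+1$, which gives (c) for a Steal. It holds for a Take too, because $tail=m$ while the owner runs Take.

Finally, let $E$ be sequential. We claim that $R=M$ between operations. Both start at 1, and Put changes neither. An extraction that starts with $R=M$ has $h\ge M$, so $h=M$ by (b). If it fails, neither $R$ nor $M$ changes. If it succeeds, $M$ becomes $h+1$. It reaches Line 14 with $r=h$, so $R$ becomes $h+1$ too. Thus the claim holds, every extraction chooses $h=M$, and $E$ is a run of exact work-stealing. ∎

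**Remark 3.1.** The proof of [3, Theorem 4.3] places a Steal at its read of the head, our Line 8. That point can be too early. Starting from the initial state, let a thief execute Line 8, let the owner run a whole Put($x$), and let the thief finish. The Steal returns $x$, but it would be ordered before Put($x$). Placing it at Line 9 avoids this.

## 4 Final Discussion

The proof separates the roles of the two shared variables. For linearizability, $R$ matters only in (b), and only through the fact that a read does not invent a value. So the same proof gives linearizability if a read of $R$ may return the initial value or *any* value written earlier. Fresh values of $R$ are needed only for sequential exactness.

The array matters only in (c), which uses that a Put completes its steps before the next Put starts. This is part of the model of [3], and the algorithm relies on it. If the first Put could delay its write of $\bot$ until after the second Put, a thief could extract both tasks and then read the uninitialized entry $Tasks[3]$. Fence-freedom in Theorem 3.2 therefore concerns reordering within an operation, and the theorem makes no claim about memory models that also reorder steps across operations.
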